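# Universality Classes of Fat Tails: White Multiplicative Noise under Strong Scalar Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a $d$-dimensional linear system with white-Gaussian multiplicative noise and non-degenerate additive noise, stabilized by the feedback $u=-\phi x$. We ask how fast the tail exponent of the state, defined as the order at which moments diverge, grows as $\phi\to\infty$. Chertkov proposed a universal linear law. We find all the laws that occur. Either a finite gain bounds every moment, or the exponent is asymptotic to a positive constant times $\phi^{2n/k-1}$, with integers $1\le k\le n\le d$. Each of these powers occurs, so $\phi^{2d-1}$ is the exact limit of improvement for a tail that survives all gains. The law is linear precisely when the noise alone can stretch exponentially, which is the generic case. In that case no nonlinear controller of gain $\phi$ improves its order. No irreducibility or hypoellipticity is assumed.

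## I. Introduction

Control of linear systems with multiplicative noise was developed around the second moment [2], [3]. Such systems typically have algebraic tails [4]. The tail exponent is determined by the moment Lyapunov exponent $L(q)$, the growth rate of the $q$-th moment of the uncontrolled flow [5], [6]. Chertkov [1] brought these subjects together through the Mean-$q$-Power (M$q$P) stability criterion. Expanding the Cramér function to second order, he concluded that the tail exponent is universally linear in the feedback rate. Strong feedback, however, probes $L(q)$ at large $q$, where that expansion gives no information.

Two earlier results on large $q$ are closest to ours. Arnold, Oeljeklaus and Pardoux [5] showed, under a hypoellipticity assumption, that $L(q)/q$ is unbounded unless the noise matrices are skew-symmetric in some basis. In the physics literature, $L(q)\propto q^{4/3}$ is known for the oscillator with white random frequency [7], [8]. See [9], [10] for recent work on $L$. To our knowledge, the possible growth laws of $L$ have not been classified. This letter makes two contributions, both for white-Gaussian noise.

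(1) For an arbitrary system we prove that either $L(q)/q$ is bounded or $L(q)\sim c\,q^{2n/(2n-k)}$, with $c>0$ and $1\le k\le n\le d$. We give an algebraic formula for $k/n$ and a variational formula for $c$, and we realize every such fraction. Under $u=-\phi x$, the unbounded case gives a tail exponent asymptotic to $(\phi/c)^{2n/k-1}$. Thus the universality classes in dimension $d$ are labelled by the Farey fractions of order $d$.

(2) In the class $k=n$ we prove that every controller with $|u|\le\phi(1+|x|)$ has tail exponent $O(\phi)$.

Several ideas are borrowed. Diagonal rescaling produces fractional powers in the small-noise theory of Pinsky and Wihstutz [11] and in perturbations of the joint spectral radius [12]. Our grading is an analogue of the extremal ultrametric norms in Breuillard [13]. The splitting of non-stretching groups into rotations and shears goes back to Conze and Guivarc'h [14]. Large deviations with a fast periodic variable were studied by Freidlin and Sowers [15]. Our main external tools are the Boué–Dupuis formula [16] and the Berger–Wang theorem [17].

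Section II introduces the model and revisits the swimmers and buildings of [1]. Section III states the results. Section IV proves the classification and evaluates $c$ in examples. Section V treats nonlinear control.

## II. Basic Dynamic Model

The state $x(t)\in\mathbb R^d$ starts from a deterministic point and obeys

$$dx=(mx+u)\,dt+\sum_{a=1}^r\sigma_a x\circ dw_a+d\xi. \tag{1}$$

Here $m,\sigma_a$ are constant real matrices, $w$ is a standard Brownian motion in $\mathbb R^r$, and $\xi$ is an independent Brownian motion with positive definite covariance $\kappa$. We use Stratonovich integrals; an Itô model has the same form with a different $m$. The time-ordered exponential solves

$$dW=mW\,dt+\sum_a\sigma_aW\circ dw_a,\qquad W(0)=I.$$

For $q>0$, submultiplicativity of the operator norm gives

$$L(q):=\lim_{t\to\infty}\frac1t\log\mathbb E\|W(t)\|^q=\inf_{t>0}\frac1t\log\mathbb E\|W(t)\|^q. \tag{2}$$

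This number is finite, since $\det W(t)$ is lognormal, and it does not depend on the basis.

Let $G$ be the group generated by the matrices $e^{t\sigma_a}$, $t\in\mathbb R$. We call the noise *stretching* if some $g\in G$ has spectral radius $\rho(g)>1$. This holds, for instance, if some $\sigma_a$ has an eigenvalue off the imaginary axis.

Let $\mathcal A$ be the real algebra generated by $I$ and the $\sigma_a$, and let $J$ be its radical, that is, its largest nilpotent ideal. By Wedderburn's principal theorem, $\mathcal A=\mathcal S\oplus J$ for a semisimple subalgebra $\mathcal S\ni I$. Let $\pi:\mathcal A\to\mathcal S$ be the projection, which is a homomorphism, and write

$$\sigma_a=S_a+N_a,\qquad S_a=\pi(\sigma_a).$$

The $S_a$ and $I$ generate $\mathcal S$, and the $N_a$ generate the ideal $J$.

A *word* $\omega$ is a product of the letters $m,S_a,N_a$. Let $\nu(\omega)$ count its letters $N_a$. Its *length* $|\omega|$ counts the letters $N_a$ and $m$; the letters $S_a$ are not counted.

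**Definition.** The *index* of the system is $\theta=1$ if the noise is stretching. Otherwise it is

$$\theta=\sup\Big\{\frac{\nu(\omega)}{|\omega|}:\ \nu(\omega)\ge1,\ \omega\text{ is not nilpotent}\Big\}, \tag{3}$$

with $\sup\emptyset=0$. Theorem 1 implies that $\theta$ does not depend on the choice of $\mathcal S$.

### A. Swimmers in flows with mean shear

The separation of two swimmers in a smooth flow obeys Eq. (1), with $m$ the mean velocity gradient. Incompressibility means that all the matrices are traceless.

For $1\le k<n\le d$, define a *cyclic flow* with a single noise by

$$\sigma e_i=e_{i+1}\quad(1\le i\le k),\qquad me_i=e_{i+1}\quad(k<i\le n). \tag{4}$$

Here $e_{n+1}$ is read as $e_1$, and each matrix sends the other basis vectors to zero. This flow is incompressible. Since $\sigma$ is nilpotent, the noise is not stretching, $S=0$ and $N=\sigma$. A non-nilpotent word has a power with non-zero trace, and that power goes around the cycle a whole number of times. The word $m^{n-k}\sigma^k$ fixes $e_1$. Hence $\theta=k/n$.

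The index cannot in general be found by freezing the noise. In terms of matrix units, take $m=E_{12}+E_{23}$ and $\sigma=E_{21}-E_{32}$. Then $m+v\sigma$ is nilpotent for every $v$. Nevertheless $\theta=1/2$, because $m\sigma=E_{11}-E_{22}$, while a word with unequal numbers of the two letters is strictly triangular.

### B. Temperature in multi-zone buildings

In the thermal network of [1], $x$ is the vector of temperature deviations. Fluctuating exchange rates with intensities $D_{io}$ and $D_{ij}$ give the noise matrices

$$-\sqrt{D_{io}}\;e_ie_i^T,\qquad-\sqrt{D_{ij}}\;(e_i-e_j)(e_i-e_j)^T. \tag{5}$$

They are symmetric, so the noise is stretching unless it vanishes.

## III. Control of Steady State

A control is *M$q$P-stable* if $\sup_t\mathbb E|x(t)|^q<\infty$. Its *tail exponent* $q^*\in[0,\infty]$ is the supremum of such $q$. We write $q^*(\phi)$ for the exponent of $u=-\phi x$. The following link with $L$ is standard.

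**Lemma 1.** *The feedback $u=-\phi x$ is M$q$P-stable if $\phi>L(q)/q$, and is not if $\phi<L(q)/q$.*

*Proof.* At integer times,

$$x(j)=e^{-\phi j}W(j)x(0)+\sum_{i=1}^je^{-\phi(j-i)}W(j)W(i)^{-1}b_i.$$

The $b_i$ are identically distributed and have all moments, and $b_i$ is independent of the matrix multiplying it. If $q\phi>L(q)$, the $q$-th moments of the terms decay geometrically, which bounds the $q$-th moment of the sum. One further step covers non-integer times.

Conversely, take two copies $x,x'$ driven by independent noises before time 1 and by the same noises afterwards. The vector $x(1)-x'(1)$ has a density. By compactness, $\mathbb E|A(x(1)-x'(1))|^q\ge c_0\|A\|^q$ for all matrices $A$, with $c_0>0$. Hence

$$\mathbb E|x(t+1)-x'(t+1)|^q\ge c_0e^{t(L(q)-q\phi)},$$

which diverges if $q\phi<L(q)$. ∎

**Theorem 1.** *Consider Eq. (1) with $u=-\phi x$.*

*(a) If $\theta=0$, then $L(q)/q$ is bounded above, and $q^*(\phi)=\infty$ for all large $\phi$.*

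*(b) If $\theta>0$, then $\theta=k/n$ with integers $1\le k\le n\le d$, and $\theta=1$ only for stretching noise. There is $c\in(0,\infty)$, given by Eq. (11), such that*

$$\lim_{q\to\infty}\frac{L(q)}{q^{2/(2-\theta)}}=c,\qquad\lim_{\phi\to\infty}\frac{q^*(\phi)}{(\phi/c)^{\beta}}=1,\qquad\beta=\frac{2n}{k}-1. \tag{6}$$

*(c) Every such fraction occurs with a single multiplicative noise. For $d\ge2$ it occurs in an incompressible flow.*

The first few lists are as follows.

| $d$ | possible powers $\beta$ |
|---|---|
| 1 | $1$ |
| 2 | $1,\ 3$ |
| 3 | $1,\ 2,\ 3,\ 5$ |
| 4 | $1,\ 5/3,\ 2,\ 3,\ 5,\ 7$ |

The largest power is $2d-1$. For $d\ge2$, no power lies strictly between $1$ and $(d+1)/(d-1)$.

**Theorem 2.** *If the noise is stretching, there is a constant $C$, depending only on the coefficients of Eq. (1), with the following property. For every $\phi\ge1$, every progressively measurable control satisfying $|u(t)|\le\phi(1+|x(t)|)$ has $q^*\le C\phi$.*

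*If the noise is not stretching, the matrix feedback $u=-(m+I)x$ has $q^*=\infty$.*

## IV. Fat Tails

Part (c) of Theorem 1 follows from Eq. (4), together with any non-zero symmetric $\sigma$ for $k=n$. For the rest, we find coordinates and a time scale in which high moments become a weak-noise problem. We then study the optimal fluctuation of that problem.

### A. Grading of the state space

In this subsection the noise is not stretching. We use two standard facts about real matrix algebras. If the trace vanishes on an algebra, then every product of $d$ of its elements is zero. Consequently, the form $\operatorname{tr}(AB)$ is non-degenerate on a semisimple algebra.

*Reduction.* Put $m$ and the $\sigma_a$ in simultaneous block-triangular form with irreducible diagonal blocks, and delete the off-diagonal blocks. This does not increase $L$, because the new $W$ is the block-diagonal part of the old one. It does not decrease $L$ either. Indeed, a diagonal conjugation makes the deleted blocks arbitrarily small, and $L$ is upper semicontinuous in the coefficients by Eq. (2).

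The deletion is an algebra homomorphism that preserves spectra. It therefore carries $\mathcal S\oplus J$ to a decomposition of the same kind and preserves $\theta$. So we may assume that the algebra $\mathcal B$ spanned by all words, including the empty word $I$, is semisimple.

*Rotations.* The group $\pi(G)$ spans $\mathcal S$, and $|\operatorname{tr}\pi(g)|=|\operatorname{tr}g|\le d$ on $G$. Pairing with a basis of $\mathcal S$ chosen from $\pi(G)$ shows that $\pi(G)$ is bounded. Its closure $K$ is a compact group. We use a $K$-invariant inner product, so that **the $S_a$ are skew-symmetric**.

*Proof of Theorem 1(a).* If $\theta=0$, then $\operatorname{tr}(N_aB)=0$ for all $B\in\mathcal B$, so $N_a=0$. The reduced noise is skew-symmetric, and $\|W(t)\|\le e^{\|m\|t}$. Thus $L(q)\le q\|m\|$ for the reduced $m$, and Lemma 1 applies. ∎

Given a decomposition $\mathbb R^d=\bigoplus_sV_s$ over finitely many real *levels* $s$, a matrix has *degree* $h$ if it maps each $V_s$ into $V_{s+h}$. Every matrix is a sum of such homogeneous components.

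**Lemma 2.** *Let the noise be non-stretching and $\theta>0$. There is an orthogonal decomposition with the following properties.*

1. *The elements of $\mathcal S$ have degree $0$.*
2. *The components of $m$ have degree at least $-\theta$. Denote the component of degree $-\theta$ by $\bar m$.*
3. *The components of each $X\in J$ have degree at least $1-\theta$. Denote the component of degree $1-\theta$ by $\bar X$.*
4. *Some word in $\bar m,S_a,\bar N_a$ that contains $\bar m$ has non-zero trace.*

*Moreover, $\theta=k/n$ with $1\le k<n\le d$.*

*Proof.* Put $h(\omega)=\nu(\omega)-\theta|\omega|$. This is additive under concatenation, and words with $h>0$ have zero trace. Choose a basis $B_j$ of $\mathcal B$ consisting of words. If $h(\omega)>\max_j(-h(B_j))$, then $\operatorname{tr}(\omega B_j)=0$ for all $j$, so $\omega=0$. Define

$$F_s=\bigcap_{s'<s}\operatorname{span}\{\omega y:\ h(\omega)\ge s',\ y\in\mathbb R^d\}.$$

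This family is decreasing and left-continuous. It equals $\mathbb R^d$ for $s\le0$ and vanishes for large $s$. Also

$$S_aF_s\subset F_s,\qquad mF_s\subset F_{s-\theta},\qquad N_aF_s\subset F_{s+1-\theta}.$$

Let $V_s$ be the orthogonal complement of $\bigcup_{s'>s}F_{s'}$ in $F_s$. Properties 1–3 follow, because the $S_a$ are skew and $\theta\le1$.

Call words in $\bar m,S_a,\bar N_a$ *leading*. Choose $\eta>0$ so that all other components of $m$ and $N_a$ exceed the leading degree by at least $\eta$. Suppose that all leading words of positive length have zero trace. They span an algebra, so those of length at least $d$ vanish.

Take any word $\omega$ of positive length and non-zero trace, and expand its letters into components. Some term has non-zero trace, and hence degree zero. Let $p$ be its number of non-leading factors. Then $p\ge1$ and $p\eta\le-h(\omega)$. These factors cut the term into $p+1$ non-zero leading words, so

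$$|\omega|\le p+(p+1)(d-1)\le2pd.$$

Therefore $\nu(\omega)/|\omega|\le\theta-\eta/(2d)$. Every non-nilpotent word has a power with non-zero trace, so this contradicts Eq. (3).

Thus some leading word $\bar\omega$ of positive length has non-zero trace. Its degree is zero. The corresponding word $\omega$ in the original letters therefore has the same trace, and $\nu(\omega)=\theta|\omega|>0$. It must contain $m$, since otherwise it would lie in $J$. This proves property 4 and $\theta<1$.

Finally, $\bar\omega^d$ is non-zero on some $V_s$. Following $d$ successive letters other than the $S_a$, we visit $d+1$ occupied levels, and two of them coincide. If $n\le d$ letters separate these visits, of which $k$ are of type $\bar N_a$, then $k-\theta n=0$. ∎

### B. High moments as a weak-noise problem

From now on $\theta>0$. For $\lambda>0$, let $D_\lambda$ act on $V_s$ as multiplication by $\lambda^s$. Then $D_\lambda^{-1}XD_\lambda=\lambda^{-h}X$ for $X$ of degree $h$. Set

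$$q=\lambda^{2-\theta},\qquad\delta=\lambda^{\theta-1},\qquad U(t)=D_\lambda^{-1}W(\lambda^{-\theta}t)D_\lambda.$$

With a rescaled Brownian motion,

$$dU=m_\lambda U\,dt+\sum_aB_aU\circ dw_a,\qquad B_a=q^{-1/2}\big(\delta^{-1}S_a+N_{a,\lambda}\big). \tag{7}$$

As $\lambda\to\infty$, Lemma 2 gives

$$m_\lambda:=\lambda^{-\theta}D_\lambda^{-1}mD_\lambda\to\bar m,\qquad N_{a,\lambda}:=\delta^{-1}D_\lambda^{-1}N_aD_\lambda\to\bar N_a,\qquad B_a=O(\lambda^{-\theta/2}).$$

For stretching noise the same formulas hold with the conventions $D_\lambda=I$, $\delta=1$, $S_a=0$, $N_a=\bar N_a=\sigma_a$ and $\bar m=0$. In both cases $\bar m$ is nilpotent, and

$$\Lambda(q):=\frac{L(q)}{q^{2/(2-\theta)}}=\lim_{T\to\infty}\frac{\log\mathbb E\|U(T)\|^q}{qT}=\inf_{T>0}\frac{\log\mathbb E\|U(T)\|^q}{qT}. \tag{8}$$

A *fluctuation* is a function $v\in L^2([0,T];\mathbb R^r)$. Its *action* is $\mathcal E(v)=\frac12\int|v|^2$, and its response $U_v^\delta$ solves

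$$\dot U_v^\delta=\Big(\bar m+\sum_av_a\big(\delta^{-1}S_a+\bar N_a\big)\Big)U_v^\delta,\qquad U_v^\delta(0)=I. \tag{9}$$

The large term is skew. Hence, uniformly in $\delta$,

$$\|U_v^\delta(t)^{\pm1}\|\le\exp\Big(C\int_0^t(1+|v|)\Big). \tag{10}$$

For the same reason, if $\int(1+|v|)$ is bounded, a perturbation of the generator of small $L^1$ norm $\varepsilon$ changes the solution by $O(\varepsilon)$, uniformly in $\delta$. Put

$$\Gamma_\delta(T)=\sup_v\big[\log\|U_v^\delta(T)\|-\mathcal E(v)\big].$$

Taking $v=0$ shows that $\Gamma_\delta(T)\ge0$.

**Lemma 3.** *Fix $T,R,\eta>0$ and let $\lambda\to\infty$.*

*(i) $q^{-1}\log\mathbb E\|U(T)\|^q\le\Gamma_\delta(T)+o(1)$.*

*(ii) Uniformly over fluctuations with $\mathcal E(v)\le R$,*

$$q^{-1}\log\mathbb P\Big(\sup_{t\le T}\|U(t)-U_v^\delta(t)\|\le\eta\Big)\ge-\mathcal E(v)-o(1).$$

*Proof.* Let $v$ be progressively measurable with $\mathcal E(v)\le R$ almost surely. Let $\hat U$ solve Eq. (7) with $w$ replaced by $w+\sqrt q\int v$. In Itô form, its drift matrix differs from the generator in Eq. (9) by $o(1)(1+|v|)$, and its noise matrices are $B_a=o(1)$.

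Apply Itô's formula to the squared Frobenius norms of $\hat U$ and $\hat U-U_v^\delta$. The terms $\delta^{-1}v_aS_a$ drop out by skew-symmetry. For a suitable constant $C$ and deterministic $\varepsilon_\lambda\to0$, the process

$$\Big(\|\hat U-U_v^\delta\|_F^2+\varepsilon_\lambda\|\hat U\|_F^2\Big)\exp\Big(-C\int_0^t(1+|v|)\Big)$$

is therefore a non-negative supermartingale starting at $\varepsilon_\lambda d$. By the maximal inequality,

$$\sup_{t\le T}\|\hat U-U_v^\delta\|\to0\quad\text{in probability, uniformly in }v. \tag{$*$}$$

For deterministic $v$, the Cameron–Martin formula expresses the probability in (ii) as

$$\mathbb E\Big[\mathbf 1\{\sup\|\hat U-U_v^\delta\|\le\eta\}\,e^{-\sqrt q\int v\cdot dw-q\mathcal E(v)}\Big].$$

The stochastic integral has variance at most $2R$, so $(*)$ proves (ii).

For (i), note that $\log\|U\|_F$ has bounded drift. Its martingale part has quadratic variation $O(1/q)$, again because the $S_a$ are skew. Hence $\mathbb E\|U(T)\|^{2q}\le e^{Mq}$ for some $M>0$ and all large $q$. Let $F(w)$ be $\log\|U(T)\|$ truncated to $[-M,M]$. Then

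$$\mathbb E\|U(T)\|^q\le\mathbb Ee^{qF}+e^{-Mq}\,\mathbb E\|U(T)\|^{2q}\le\mathbb Ee^{qF}+1.$$

The Boué–Dupuis formula [16] states that, for bounded Borel $F$,

$$q^{-1}\log\mathbb Ee^{qF(w)}=\sup_v\mathbb E\Big[F\Big(w+\sqrt q\int_0^\cdot v\Big)-\mathcal E(v)\Big],$$

where $v$ ranges over progressively measurable processes of finite mean action. Only processes of mean action at most $2M$ matter. Switching such a process off when its action reaches $R$ lowers the objective by at most $4M^2/R$.

The truncated logarithm is bounded and Lipschitz, so $(*)$ lets us replace $\hat U$ by $U_v^\delta$ at a cost $o(1)$. The resulting objective is at most $\Gamma_\delta(T)$ on every path. Letting $R\to\infty$ proves (i). ∎

### C. Averaging of the fast rotation

Call a triple $(T,g,E)$ *attainable along* $\lambda_j\to\infty$ if there are fluctuations $v_j$ on $[0,T]$ with

$$U_{v_j}^{\delta_j}(T)\to g,\qquad\limsup_j\mathcal E(v_j)\le E.$$

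The next lemma is the reason that $\Lambda(q)$ converges.

**Lemma 4.** *A triple attainable along one sequence is attainable along every sequence.*

*Proof.* For $\theta=1$ we have $\delta=1$ and there is nothing to prove. Let $\theta<1$, so that $\delta_j\to0$. Factor $U_v^\delta=QY$, where $Q(0)=Y(0)=I$ and

$$\dot Q=\delta^{-1}\sum_av_aS_aQ,\qquad\dot Y=\dot ZY,\qquad Z(t)=\int_0^tQ^{-1}\Big(\bar m+\sum_av_a\bar N_a\Big)Q\,ds.$$

Here $Q(t)\in K$. For bounded action, $\dot Z$ is bounded in $L^2$, so $Z$ is uniformly $\frac12$-Hölder. Also $Y(T)$ is then a Lipschitz function of $Z$ in the supremum norm. To see this, integrate by parts in

$$Y_1(T)^{-1}Y_2(T)-I=\int_0^TY_1^{-1}(\dot Z_2-\dot Z_1)Y_2\,dt.$$

Let $Q_j,Z_j$ correspond to $v_j$, and fix $\eta\in(0,1)$. For $j$ large, and then for all sufficiently small $\delta$, we construct $v$ such that

$$\mathcal E(v)\le\mathcal E(v_j)+O(\eta),\qquad\|Q(T)-Q_j(T)\|\le\eta,\qquad\|Z-Z_j\|_\infty=O(\eta).$$

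The implied constants will not depend on $\eta,j,\delta$, so this proves the lemma.

A finite set of products of the $e^{tS_a}$ is $\eta$-dense in $K$. Hence there is $\ell=\ell(\eta)$ such that any $Q\in K$ can be brought within $\eta$ of any target in $K$, in time $\ell\delta$, with $|v|\le1$. Call this a *reset*.

Cut $[0,T]$ into intervals $[t_i,t_i+h]$ of equal length $h\le\eta^2$. On the $i$-th interval, repeat the following cycle: reset towards $Q_j(t_i)$, then run the compressed copy

$$t\mapsto v_j(t_i+t\delta_j/\delta),\qquad0\le t\le h\delta/\delta_j.$$

Use $P=\lfloor h/(\ell\delta+h\delta/\delta_j)\rfloor-1$ cycles. In the remaining time, reset towards $Q_j(t_i+h)$ and then put $v=0$. This gives the required bound on $Q(T)$.

The fraction of time spent on copies is $\mu=P\delta/\delta_j\le1$. It tends to $(1+\ell\delta_j/h)^{-1}$ as $\delta\to0$. Thus $\mu\ge1-\eta$ for $j$ large and $\delta$ small. The time outside the copies contributes $O(\eta)$ to the action and to $Z$. The copies contribute exactly $\mu\mathcal E(v_j)$ to the action.

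During a copy, $Q$ stays within $\eta$ of the corresponding value of $Q_j$, because both are multiplied on the left by the same orthogonal matrix. Each copy therefore adds

$$\frac{\delta}{\delta_j}\Big[Z_j(t_i+h)-Z_j(t_i)+O\Big(\eta\int_{t_i}^{t_i+h}(1+|v_j|)\Big)\Big]$$

to $Z$. Summing gives $Z=\mu Z_j+O(\eta)=Z_j+O(\eta)$ at the grid points. Between them, Hölder continuity adds $O(\sqrt h)=O(\eta)$. ∎

We may now speak simply of attainable triples, and we may concatenate them. Define

$$c=\sup\Big\{\frac{\log\rho(g)-E}{T}:\ (T,g,E)\text{ attainable}\Big\}. \tag{11}$$

By Eq. (10), $\log\|g\|\le C(T+\sqrt{2ET})$, so $c<\infty$.

### D. Existence of a growing fluctuation

**Lemma 5.** $c>0$.

*Proof.* For $b>0$, the matrix $D_bU_v^\delta(b^\theta t)D_b^{-1}$ solves Eq. (9) with the fluctuation $b\,v(b^\theta t)$ and with $\delta$ replaced by $b^{1-\theta}\delta$. So if $(T,g,E)$ is attainable, then so is

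$$(b^{-\theta}T,\ D_bgD_b^{-1},\ b^{2-\theta}E).$$

Taking $b$ small, we see that it suffices to find an attainable $g$ with $\rho(g)>1$. For stretching noise this is immediate, since every $g\in G$ is attainable. Let $\theta<1$.

*Step 1: generators of $J$.* Let $\mathfrak g$ be the Lie algebra generated by the $\sigma_a$. The group $G$ is the connected Lie subgroup with Lie algebra $\mathfrak g$ [18], so $e^X\in G$ for $X\in\mathfrak g$. Write the Jordan decomposition as $X=X_{\rm s}+X_{\rm n}$, with both parts in $\mathcal A$. The eigenvalues of $X$ are imaginary, because the noise is not stretching. Since $\pi(X)$ is skew, its nilpotent part $\pi(X_{\rm n})$ vanishes. Thus $X_{\rm n}\in J$.

We claim that the ideal $J'$ generated by these $X_{\rm n}$ equals $J$. Let $\mathcal A/J'$ act on itself by left multiplication, and let $\mathfrak g'$ be the image of $\mathfrak g$. Every element of $\mathfrak g'$ is semisimple with imaginary eigenvalues. Hence $-\operatorname{tr}(XY)$ is an invariant inner product on $\mathfrak g'$, and $\mathfrak g'$ is the direct sum of its center and a semisimple ideal.

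A linear Lie algebra of this form, whose central elements are semisimple, acts completely reducibly [19, Ch. III]. Since $\mathfrak g'$ and $I$ generate $\mathcal A/J'$, that algebra is semisimple. Thus $J'=J$.

*Step 2: what the noise can do alone.* Consider products of factors $\exp\big(t(\delta^{-1}S_a+\bar N_a)\big)$. Let $\mathcal G$ be the set of limits, as $\delta\to0$, of such products with $\sum|t|$ bounded. It is a semigroup containing $\pi(G)$, so its span is an algebra containing $\mathcal S$. We show that the span contains each $\bar N_a$.

Fix $X\in\mathfrak g$ and $t>0$. The powers of the orthogonal matrix $e^{\pi(X)}$ return to any neighborhood of $I$ with bounded gaps. So we can choose integers $j=j(\delta)$ with $j\delta\to t$ and $e^{j\pi(X)}\to I$. The matrices $e^{jX_{\rm s}}-e^{j\pi(X)}$ form a bounded subset of $J$. By Lemma 2,

$$D_\lambda^{-1}e^{jX}D_\lambda=\big(e^{j\pi(X)}+O(\delta)\big)\exp\big(j\delta(\bar X_{\rm n}+o(1))\big)\to e^{t\bar X_{\rm n}}.$$

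Write $e^X$ as a fixed finite product of matrices $e^{\tau\sigma_a}$. The left side then becomes a product of factors $\exp\big(\delta\tau(\delta^{-1}S_a+N_{a,\lambda})\big)$ with $\sum|\delta\tau|=O(j\delta)=O(1)$. Replacing $N_{a,\lambda}$ by $\bar N_a$ changes this product by $o(1)$, by the remark after Eq. (10).

Hence $e^{t\bar X_{\rm n}}\in\mathcal G$ for all $t>0$, and $\bar X_{\rm n}\in\operatorname{span}\mathcal G$. By Step 1, $N_a$ is a sum of terms $AX_{\rm n}A'$ with $A,A'\in\mathcal A$. Taking components of degree $1-\theta>0$ shows that $\bar N_a$ is the sum of the terms $\pi(A)\bar X_{\rm n}\pi(A')$. So $\bar N_a\in\operatorname{span}\mathcal G$.

*Step 3: alternating noise and drift.* By property 4 of Lemma 2, Step 2 and multilinearity, there are $p\ge1$ and $g_1,\dots,g_p\in\mathcal G$ with

$$\operatorname{tr}(g_1\bar m\cdots g_p\bar m)\ne0.$$

This trace is the coefficient of $t_1\cdots t_p$ in

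$$f(t_1,\dots,t_p)=\operatorname{tr}\big(g_1e^{t_1\bar m}\cdots g_pe^{t_p\bar m}\big).$$

Since $\bar m$ is nilpotent, $f$ is a polynomial. It is not constant, so $|f|>d+1$ at some point with all $t_i>0$.

Realize each $e^{t_i\bar m}$ by $v=0$. Realize each product approximating $g_i$ by a burst of duration $\tau$ and amplitude $O(1/\tau)$. The presence of $\bar m$ during the bursts changes the endpoint by $O(\tau)$, uniformly in $\delta$. For a small fixed $\tau$ the action is bounded, and a subsequential limit gives an attainable $g$ with $|\operatorname{tr}g|>d$. Hence $\rho(g)>1$. ∎

### E. General model: synthesis

To repeat a growing fluctuation in the presence of errors, we use a standard invariant cone.

**Lemma 6.** *Let $0<\gamma<\rho(g)$. There are a cone $\mathcal C\ne\{0\}$, a seminorm $p$ comparable to $|\cdot|$ on $\mathcal C$, and $\eta>0$ such that*

$$x\in\mathcal C,\quad|y-gx|\le\eta|x|\quad\Longrightarrow\quad y\in\mathcal C,\quad p(y)\ge\gamma\,p(x).$$

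*Proof.* Split $\mathbb R^d$ into the spectral subspace of the eigenvalues of modulus $\rho(g)$ and its invariant complement. Adapted norms on the two components give seminorms with $p(gx)\ge\gamma_1p(x)$ and $p'(gx)\le\gamma_2p'(x)$, where $\gamma_1>\max(\gamma,\gamma_2)$. Take $\mathcal C=\{p'\le p\}$ and $\eta$ small. ∎

*Proof of Theorem 1(b).* The assertions about $\theta$ are in Lemma 2. We show that $\Lambda(q)\to c$.

For the lower bound, take an attainable $(T,g,E)$ and $0<\gamma<\rho(g)$, and let $\eta$ be as in Lemma 6. By Lemmas 3(ii) and 4,

$$\mathbb P(\|U(T)-g\|\le\eta)\ge e^{-q(E+o(1))}.$$

Transition matrices over consecutive intervals of length $T$ are independent and identically distributed. If the first $j$ of them lie within $\eta$ of $g$, then $\|U(jT)\|\ge\mathrm{const}\cdot\gamma^j$. Equation (8) gives $\liminf\Lambda\ge(\log\gamma-E)/T$. Hence $\liminf\Lambda\ge c$.

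For the upper bound, consider the bounded set

$$\Sigma=\{e^{-E}g:\ (1,g,E)\text{ attainable}\}.$$

Fix an integer $T$, and let $\Sigma^T$ denote the products of $T$ elements of $\Sigma$. By Eq. (10), nearly optimal fluctuations for $\Gamma_\delta(T)$ have bounded action. Cut them into unit intervals, and pass to a subsequence along which all actions and transition matrices converge. With Eq. (8) and Lemma 3(i), this gives

$$\limsup_{q\to\infty}\Lambda(q)\le\limsup_{\lambda\to\infty}\frac{\Gamma_\delta(T)}T\le\frac1T\log\sup_{A\in\Sigma^T}\|A\|.$$

The Berger–Wang theorem [17] states that every bounded set of matrices satisfies

$$\lim_{T\to\infty}\sup_{A\in\Sigma^T}\|A\|^{1/T}=\limsup_{T\to\infty}\sup_{A\in\Sigma^T}\rho(A)^{1/T}.$$

Attainable triples can be concatenated, so $\rho(A)\le e^{cT}$ on $\Sigma^T$. Hence $\limsup\Lambda\le c$.

We have proved $L(q)/q\sim c\,q^{1/\beta}$, with $c>0$ by Lemma 5. Fix $\varepsilon\in(0,1)$. For large $\phi$, Lemma 1 gives stability at $q=(1-\varepsilon)(\phi/c)^\beta$ and instability at $q=(1+\varepsilon)(\phi/c)^\beta$. This proves Eq. (6). ∎

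### F. Constants for swimmers and buildings

When all $S_a$ vanish in Eq. (9), $c$ is the supremum of $[\log\rho(U_v(T))-\mathcal E(v)]/T$ over $T$ and $v$.

*Swimmers.* Take the cyclic flow (4) with $k=1$ and $n=d\in\{2,3\}$. Give $e_1$ level $0$, and $e_i$ level $1-(i-1)/n$ for $i\ge2$. This grading satisfies Lemma 2 with $\bar m=m$ and $\bar N=\sigma$. Equation (9) becomes $y^{(n)}=vy$ for the first coordinate.

Replacing $v$ by $|v|$ does not decrease the spectral radius, so by continuity we may take $v>0$. The Perron eigenvector of $U_v(T)$ gives a solution for which $z=\dot y/y$ is positive and periodic, with time average $\langle z\rangle=T^{-1}\log\rho(U_v(T))$. We have

$$v=\dot z+z^2\quad(n=2),\qquad v=\ddot z+3z\dot z+z^3\quad(n=3).$$

In both cases $\langle v\rangle=\langle z^n\rangle$. Jensen's inequality gives $\langle v^2\rangle\ge\langle z\rangle^{2n}$, with equality for constant $v$. Thus $c=\max_{z>0}(z-z^{2n}/2)$, and

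$$q^*(\phi)\sim2\Big(\frac{4\phi}{3}\Big)^3\quad(d=2),\qquad q^*(\phi)\sim3\Big(\frac{6\phi}{5}\Big)^5\quad(d=3).$$

The first formula recovers the $q^{4/3}$ law of [7], [8]. The second has the largest power possible in three dimensions.

*Buildings.* Let the $\sigma_a$ be symmetric and not all zero, and put

$$H=\max_{|y|=1}\sum_a(y^T\sigma_ay)^2.$$

The instantaneous growth rate in Eq. (9) is $\sum_av_a\,y^T\sigma_ay\le(|v|^2+H)/2$, so $c\le H/2$. The constant fluctuation $v_a=y^T\sigma_ay$, with $y$ a maximizer, gives equality. For Eq. (5) we obtain

$$q^*(\phi)\sim\frac{2\phi}{\max_{|y|=1}\Big[\sum_iD_{io}y_i^4+\sum_{\{i,j\}}D_{ij}(y_i-y_j)^4\Big]}.$$

The slope does not depend on the mean exchange rates.

## V. Nonlinear Control

*Proof of Theorem 2.* Suppose first that the noise is not stretching. The feedback $u=-(m+I)x$ gives the system with $m=0$ and $\phi=1$. Its index is zero, and the proof of Theorem 1(a) gives $L(q)\le0$. Lemma 1 yields $q^*=\infty$.

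Now suppose the noise is stretching. Choose $g\in G$ and $1<\gamma<\rho(g)$, and take $\mathcal C,p,\eta$ from Lemma 6. Let $\Phi$ be the time-ordered exponential with $m=0$. For any control,

$$x(t)=\Phi(t)\Big[x(0)+\zeta(t)+\int_0^t\Phi^{-1}(mx+u)\,ds\Big],\qquad\zeta(t)=\int_0^t\Phi^{-1}d\xi. \tag{12}$$

Apply Lemma 3(ii) with $m=0$ and $q=1/\tau$ to a fluctuation on $[0,1]$ whose response ends at $g$. This gives constants $R\ge1$ and $C_1$ such that, for all small $\tau$, the event

$$\|\Phi(\tau)-g\|\le\eta/2,\qquad\sup_{t\le\tau}\|\Phi(t)^{\pm1}\|\le R \tag{13}$$

has probability at least $e^{-C_1/\tau}$. Given a path $w$ in this event, Doob's inequality shows that $\sup_{t\le\tau}|\zeta(t)|\le1$ with probability at least $1/2$, for small $\tau$. Call a time step *good* if both events occur. This notion does not involve the control.

Put $\tau=\varepsilon/(\|m\|+\phi)$, with $\varepsilon$ small and independent of $\phi\ge1$. On a good step, $X=\sup_{t\le\tau}|x(t)|$ satisfies

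$$X\le R\big(|x(0)|+1+\varepsilon(1+X)\big).$$

If $\varepsilon R\le1/2$ and $|x(0)|\ge1$, this gives $1+X\le6R|x(0)|$. Then Eq. (12) yields

$$|x(\tau)-gx(0)|\le\big(\eta/2+6R^2\varepsilon\big)|x(0)|+R\le\eta|x(0)|, \tag{14}$$

provided that $24R^2\varepsilon\le\eta$ and $|x(0)|\ge4R/\eta$. So for a large constant $p_*$, a good step maps $\mathcal C_*=\{x\in\mathcal C:p(x)\ge p_*\}$ into itself and multiplies $p$ by at least $\gamma$.

The state enters $\mathcal C_*$ with positive probability. To see this, choose $z\in\mathcal C_*$ with $|z|\ge|x(0)|$. On the first step, require Eq. (13) and

$$\sup_{t\le\tau}\Big|\zeta(t)-\frac t\tau\big(z-x(0)\big)\Big|\le1.$$

Given $w$, the process $\zeta$ is a Gaussian martingale with continuous, non-degenerate covariance rate, so this event has positive probability. On it, $|x(0)+\zeta(t)|\le|z|+1$ and $|x(0)+\zeta(\tau)-z|\le1$. Hence Eq. (14) holds with $z$ in place of $x(0)$, and $x(\tau)\in\mathcal C_*$.

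Later steps are good independently of one another and of the first step. Therefore

$$\mathbb E|x((j+1)\tau)|^q\ge c_1\Big(\tfrac12e^{-C_1/\tau}\gamma^q\Big)^j,$$

with $c_1>0$ independent of $j$. The right side diverges once

$$q\log\gamma>\frac{C_1(\|m\|+\phi)}{\varepsilon}+\log2.$$

Thus $q^*\le C\phi$ for $\phi\ge1$. ∎

## Conclusions and Path Forward

For white-Gaussian noise and large scalar gain, the linear law of [1] holds exactly when the noise is stretching. Its order is then optimal among all controllers of the same gain. Non-stretching noise can still sustain a fat tail at every scalar gain by cooperating with the mean dynamics. The exponent then follows one of finitely many superlinear laws, the steepest being $\phi^{2d-1}$, and a feedback that cancels the mean dynamics removes the fat tail.

Two questions remain open here. The first is the classification for colored noise, where fast fluctuations have an additional cost. The second is the best constant in Theorem 2, since a controller may spend part of its effort steering the state towards less noisy directions.
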